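# Understanding the Limits of Single-Loop Inverse Reinforcement Learning under Overparameterization: Resonance and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) fits a reward function to expert demonstrations. Zhang et al. (2025) proposed a two-timescale single-loop IRL algorithm for wide neural network rewards and stated an $O(K^{-1/8})$ error bound after $K$ iterations. We ask how far tuning the stepsizes can improve this bound, and show that two-timescale tuning yields no worst-case rate at all. In the neural tangent limit, for every two-timescale choice of constant stepsizes, the worst-case error over MDPs with at most five states and two actions stays bounded away from zero. On one fixed MDP, the error decays more slowly than any power of $K$ for all the two-timescale stepsizes in their theorem. Even when actions do not affect transitions, the best rate for the policy tracking error is $K^{-1/10}$.

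The cause is the averaging of the critic, which makes the reward oscillate. The soft Bellman operator passes this oscillation to preceding states at twice the frequency, where resonance amplifies it.

## 1 Introduction

Given the trajectories of an expert, IRL looks for a reward under which they are likely. The reward matters in its own right, because it is what one carries to new dynamics and new tasks. In the maximum entropy model (Ziebart et al., 2008) this is a bi-level problem. The upper level maximizes a likelihood, and the lower level solves an entropy-regularized Markov decision process (MDP).

Solving the lower level after each reward update is costly. Zeng et al. (2022) showed that one policy improvement step per update suffices when policy evaluation is accurate. Zhang et al. (2025) aim to remove that requirement for neural network rewards. Their Algorithm 3 takes one temporal-difference (TD) step on a critic network, forms a policy from the running average of all critic iterates, and takes one stochastic gradient step on the reward. Their Theorem 2 bounds the averaged squared gradient and the policy tracking error by $O(K^{-1/8})$, up to terms that vanish with the width.

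One might expect a sharper analysis or better stepsizes to improve this exponent. We show that the algorithm itself is the obstacle.

### 1.1 Challenges

In our examples the likelihood is concave in the reward, the critic has no approximation error, and every policy mixes quickly. The linearized dynamics are also stable. A proof of non-convergence must therefore isolate a nonlinear effect and follow it through sampling noise and critic lag, over a growing number of oscillations. We address three questions.

*(i) Can some two-timescale choice of stepsizes guarantee convergence of the reward?*

*(ii) Does a polynomial rate survive if its constant may depend on the MDP?*

*(iii) What is the best rate when actions have no effect on transitions?*

### 1.2 Contributions

- We prove that the worst-case error is bounded away from zero for every two-timescale choice of constant stepsizes (Theorem 1).
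- We give one fixed five-state MDP on which the error is $\Omega((\log K)^{-15})$, for a range of stepsizes containing all two-timescale choices of Zhang et al. (Theorem 2). The number of iterations needed is then exponential in a power of the inverse accuracy.
- We determine the exact order of the error on an MDP whose transitions ignore the action. The best exponents are $1/5$ for the squared gradient and $1/10$ for tracking (Theorem 3).
- We check that the same five-state instances are solved at a polynomial rate once the averaging step is deleted (Proposition 1).

## 2 Related Work

### 2.1 Single-loop IRL Algorithms

The closest works are Zeng et al. (2022) and Zhang et al. (2025), which state upper bounds. Schlaginhaufen and Kamgarpour (2026) give fast rates and a minimax lower bound in the number of demonstrations. Our bounds concern optimization and hold with unlimited demonstrations. We know of no earlier lower bound for this algorithm.

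### 2.2 Two Timescales and Averaging

Two-timescale methods converge under standard stability conditions (Borkar, 1997; Hong et al., 2023), and averaging their output improves the rate (Mokkadem and Pelletier, 2006). Sarkar and Aggarwal (2026) prove sharp polynomial lower bounds caused by nonlinear bias. Here the average is fed back into the loop, and convergence itself fails.

With one state and an exact critic, the algorithm reduces to primal averaging (Defazio, 2020), a relative of the procedure of Bather (1989). Chae and Kim (2026) study a family of differential equations that includes its limit. Our correction for the critic's lag is a standard summation-by-parts device, also used by Sarkar and Aggarwal.

### 2.3 Weakly Damped Dynamics

The linear part of our dynamics is the equation of Su, Boyd and Candès (2016), whose Bessel solutions are well known. Ochoa et al. (2025) and Paek (2026) show that this equation can be unstable for non-symmetric linear fields. Our linearization is symmetric and positive semidefinite, which is the stable case of that theory.

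Baelde (2026) finds parametric resonance in a linearized primal-dual learner with a periodic environment and a fast multiplier. Our environment is stationary and our timescales have the usual order. Internal $1{:}2$ resonance is classical in mechanics (Nayfeh and Mook, 1979). Our contribution is to produce it from the soft Bellman equation and to turn it into lower bounds for the stochastic algorithm.

## 3 Preliminaries

An MDP has states $\mathcal S$, actions $\mathcal A=\{-1,1\}$, kernel $P$, initial distribution $p_0$ and discount $\gamma$. The occupancy of a policy is $d^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a)$, with state marginal $d^\pi(s)$. The norm $\|\cdot\|$ is Euclidean.

### 3.1 Entropy-Regularized Reinforcement Learning

Let $V_Q(s)=\log\sum_ae^{Q(s,a)}$. The optimal soft Q-function of a reward $r$ solves $Q^*_r=r+\gamma PV_{Q^*_r}$, and the optimal policy is $\pi_r\propto\exp Q_r^*$.

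The *logit* of $Q$ at $s$ is $y(s)=\frac12(Q(s,1)-Q(s,-1))$. The policy proportional to $\exp Q$ plays $a$ with probability $\frac12(1+a\tanh y(s))$.

### 3.2 Problem Formulation

Let $d^E$ be the expert's occupancy. Maximum likelihood IRL maximizes
$$\mathcal L(r)=\sum_{s,a}d^E(s,a)\log\pi_r(a\mid s),$$
whose gradient is $\nabla\mathcal L(r)=d^E-d^{\pi_r}$ (Zeng et al., 2022). We give the algorithm a fresh expert trajectory at every iteration.

### 3.3 The Algorithm under Overparameterization

Fix an input dimension $d\ge10$ and a projection radius $B\ge25$. The inputs $\psi(s,a)\in\mathbb R^d$ are orthonormal. The reward and the critic are networks
$$\sqrt{2/m}\,\sum_{j=1}^mb^j\max\{0,W^{j\top}\psi(s,a)\},$$
with fixed random signs $b^j$ and independent $N(0,I_d/d)$ initial weights.

The main text of Zhang et al. prints the factor $1/m$, while their supplement and Cai et al. (2019) use $m^{-1/2}$. With $1/m$ and fixed $B$, the critic is $O_P(m^{-1/2})$, so the policy tends to uniform whatever the expert does. All our statements concern the nondegenerate scaling $m^{-1/2}$.

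> **Algorithm 1** (Algorithm 3 of Zhang et al. at infinite width). Start from $r_1$, $Q_1$ and $\pi_1\propto\exp Q_1$. For $k=1,\dots,K$:
>
> 1. Draw $(s,a)$ from the stationary distribution $\mu_k$ of $\pi_k$, and draw $s'\sim P(\cdot\mid s,a)$.
> 2. Set $Q_{k+1}=\Pi\big(Q_k+\eta[r_k(s,a)+\gamma V_{Q_k}(s')-Q_k(s,a)]\mathbf 1_{s,a}\big)$, where $\Pi$ projects onto $\{Q:\|Q-Q_1\|\le B\}$.
> 3. Set $\bar Q_{k+1}=\frac1{k+1}\sum_{j\le k+1}Q_j$ and $\pi_{k+1}\propto\exp\bar Q_{k+1}$.
> 4. Set $r_{k+1}=r_k+\alpha(h_k^E-h_k^A)$, where $h=\sum_t\gamma^t\mathbf 1_{s_t,a_t}$ is evaluated on independent trajectories of the expert and of $\pi_{k+1}$.

The following is a standard neural tangent kernel reduction (Jacot et al., 2018), proved in Supplement A.

**Lemma 1.** Fix the MDP, $K$ and the stepsizes. As $m\to\infty$, the outputs, policies and squared gradient norms of the neural algorithm converge jointly in distribution to those of Algorithm 1. The limit $(r_1,Q_1)$ is a nondegenerate centered Gaussian vector. The same holds if each state carries an independent continuous component that makes each input uniform on the spherical cap of radius $1/\log m$ around $\psi(s,a)$.

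## 4 Proposed Construction

Let $\gamma_0\le1/100$ be a small constant depending only on $B$. In every instance the true reward is zero, so the expert is uniform.

For $\gamma\in(0,\gamma_0]$ and $\kappa_2,\kappa_3\in[0,1/8]$, the MDP $M(\gamma,\kappa_2,\kappa_3)$ has the following transitions. The last column assigns a frequency to each state.

| State $s$ | Next state under action $a$ | $n_s$ |
|---|---|---|
| $1$ | $3$ | 1 |
| $1'$ | $3$ | 3 |
| $2$ | $1,\ 1'$ with probabilities $\frac12+\kappa_2a,\ \frac12-\kappa_2a$ | 2 |
| $2'$ | $1,\ 1'$ with probabilities $\frac12,\ \frac12$ | 3 |
| $3$ | $2,\ 2',\ 3$ with probabilities $\frac14+\kappa_3a,\ \frac14-\kappa_3a,\ \frac12$ | 4 |

Write $(2^+,2^-)=(1,1')$ and $(3^+,3^-)=(2,2')$. The *couplings* are $g_s=\gamma\kappa_s$ for $s\in\{2,3\}$ and $g_s=0$ otherwise. Put $g=\max_sg_s$, and define
$$\lambda_s=\Lambda n_s,\qquad D_s=\frac{\lambda_s^2}{1/2+g_s^2},\qquad p_0=D-\gamma D\bar P.$$
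Here $\bar P$ is the state kernel of the uniform policy, and $\Lambda>0$ is chosen so that $\sum_sD_s=1/(1-\gamma)$. Since $D_s\ge1/40$, the vector $p_0$ is a probability distribution with entries at least $1/70$. The expert's state occupancy is $D$. The relations that matter are
$$\lambda_2=2\lambda_1,\qquad\lambda_3=2\lambda_2 .$$

The class $\mathfrak M$ consists of these MDPs and the one-state MDPs with $\gamma\in(0,\gamma_0]$.

## 5 Theoretical Analysis

### 5.1 Definition

Let $\mathcal I_\epsilon=\{\|r_1\|\le\epsilon,\ \|Q_1\|_\infty\le1\}$, and let $\epsilon_0\le1$ be a small constant fixed in Supplement E. We use the two criteria of Zhang et al., conditioned on a good initialization:
$$\mathsf G_K=\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla\mathcal L(r_k)\|^2\ \Big|\ \mathcal I_{\epsilon_0}\Big],\qquad \mathsf T_K=\mathbb E\Big[\frac1K\sum_{k=1}^K\|\log\pi_{k+1}-\log\pi_{r_k}\|_\infty\ \Big|\ \mathcal I_{\epsilon_0}\Big].$$

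By Lemma 1 and Fatou's lemma, our lower bounds carry over to their unconditional criteria as $m\to\infty$, up to the constant factor $\mathbb P(\mathcal I_{\epsilon_0})$. On $\mathfrak M$, the likelihood gap is at least a constant times $\|\nabla\mathcal L\|^2$. Lower bounds on $\mathsf G_K$ therefore also apply to the averaged likelihood gap.

### 5.2 Assumptions

The stepsizes are constant within a run and may depend on $K$.

**Assumption 1** (Two timescales). As $K\to\infty$, $\eta\to0$ and $(\alpha/\eta)\log K\to0$.

Our instances relate to the three assumptions of Zhang et al. as follows.

- *Ergodicity* holds with uniform constants. From any state and under any policy, a five-state chain is at state $3$ after two steps with probability at least $1/4$.
- *Regularity of policy* holds for all sampling distributions $\mu_k$. Projection keeps action probabilities above some $p(B)>0$, log-sum-exp is 1-Lipschitz in the maximum norm, and we take $\gamma_0\le\sqrt{p(B)}/2$.
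- *Regularity of the stationary distribution* is an anti-concentration condition used to bound the linearization error. It fails for our finite inputs. It holds for the continuous-state version in Lemma 1, with a constant polylogarithmic in $m$.

### 5.3 Theorems

**Theorem 1** (No worst-case rate). Under Assumption 1,
$$\liminf_{K\to\infty}\ \sup_{M\in\mathfrak M}\mathsf G_K>0 .$$
If also $\alpha K\to\infty$ and $\alpha^2K\to0$, the same holds for $\mathsf T_K$. If $\eta=o(K^{-1/5})$, the suprema may be restricted to any fixed discount $\gamma\in(0,\gamma_0]$.

The bound on $\mathsf G_K$ also holds without Assumption 1, for any $\eta\le1$, when $K^{-1/3}\le\alpha\to0$.

The hard instance in Theorem 1 depends on $K$ and on the stepsizes. The next result uses a single instance.

**Theorem 2** (No polynomial rate on a fixed MDP). Fix $\gamma\in(0,\gamma_0]$. Let $\alpha=\alpha_0K^{-\sigma}$ and $\eta=K^{-\nu}$, where $\alpha_0>0$, $3/5<\sigma<1$ and $1/5\le\nu<\sigma$. On $M(\gamma,1/8,0)$,
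$$\mathsf G_K=\Omega\big((\log K)^{-15}\big),\qquad\mathsf T_K=\Omega\big((\log K)^{-15}\big).$$

Reaching error $\delta$ thus takes $\exp(\Omega(\delta^{-1/15}))$ iterations. Zhang et al. take $\nu=3/4$, so every two-timescale choice in their theorem is covered. This includes $\sigma=7/8$, for which they state $O(K^{-1/8})$.

**Theorem 3** (Exact rate without coupling). Fix $\gamma\in(0,\gamma_0]$. Suppose Assumption 1 holds, $\alpha K\to\infty$ and $\alpha^2K\to0$. Put
$$a_K=(\alpha K)^{-1/4}+\alpha\sqrt K .$$
On $M(\gamma,0,0)$ we have $\mathsf G_K=\Omega(a_K^2)$ and $\mathsf T_K=\Omega(a_K)$. Conditionally on $\mathcal I_{\epsilon_0}$, the random averages defining these quantities are $O_P(a_K^2)$ and $O_P(a_K)$. Moreover $a_K\ge K^{-1/10}$, and this order is attained at $\alpha=K^{-3/5}$.

The next bound follows from a standard two-timescale argument. We include it to show that the instances are otherwise easy.

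**Proposition 1.** Replace step 3 by $\pi_{k+1}\propto\exp Q_{k+1}$. If $\alpha\le\eta\le K^{-1/2}$, then uniformly over the five-state instances,
$$\mathsf G_K=O\Big(\frac1{\alpha K}+\frac\alpha\eta\Big).$$

**Remark.** The failure is invisible in the learned policy. For any $\vartheta_K\to0$ sufficiently slowly, the resonant case of Theorem 1 gives instances on which $\mathsf T_K=\Omega(\vartheta_K)$. On those instances $\pi_K$ is within $O((\alpha K)^{-1/2})$ of the expert, with conditional probability tending to one.

**Discussion.** Supplement D.2 of Zhang et al. bounds $\|W_k-W^*\|^2-\|W_{k+1}-W^*\|^2$ by $\|W_k-W_{k+1}\|^2$, which is not valid in general. It also applies an estimate for $W_k$ to a policy computed from the average $\bar W$. Theorem 2 shows that, under the scaling $m^{-1/2}$, no other argument can supply the stated rate.

**Proof sketch.** Use the time variable $\tau=\sqrt{\alpha k}$. Without noise or coupling, the logit $x$ of $\bar Q_k$ at state $s$ approximately solves
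$$x''+\frac3\tau x'+4\lambda_s^2x=0 .$$
The policy oscillates with amplitude $\tau^{-3/2}$, but the reward has amplitude $\tau^{-1/2}$. Noise adds $\alpha\sqrt k$, which gives Theorem 3.

The soft value of a state contains the term $\log\cosh y\approx y^2/2$. An oscillation of amplitude $A$ therefore forces the preceding state at twice the frequency, with strength $gA^2$. At resonance the response grows to $gA^2\tau$. Two stages turn $\tau^{-1/2}$ first into $g$ and then into $g^3\tau$. A coupling $g\approx\tau_K^{-1/3}$ thus produces an error of constant order, while being too weak for the large oscillation to act back on the small ones. Complete proofs are in the supplement.

## 6 Conclusions

Averaging the critic inside the loop removes almost all damping from the reward. The curvature of the soft Bellman operator then prevents uniform convergence on five-state MDPs, however widely the timescales are separated.

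Our bounds concern this algorithm at infinite width, and the resonant instances need tuned occupancies. We do not cover the range $\eta/\log K\lesssim\alpha\lesssim K^{-1/3}$, which is $1/3\le\sigma\le3/4$ for the TD stepsize of Zhang et al. Nor do we cover stepsizes that vary within a run, their nested algorithm, or the soft actor-critic implementation in their experiments.

## References

- Baelde, M. (2026). Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788.
- Bather, J. A. (1989). Stochastic approximation: a generalisation of the Robbins–Monro procedure. *Fourth Prague Symposium on Asymptotic Statistics*.
- Borkar, V. S. (1997). Stochastic approximation with two time scales. *Systems & Control Letters* 29.
- Cai, Q., Yang, Z., Lee, J. D., and Wang, Z. (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
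- Chae, J., and Kim, D. (2026). Understanding schedule-free methods in nonconvex optimization: rate guarantees and escaping saddles. arXiv:2607.09167.
- Defazio, A. (2020). Momentum via primal averaging. arXiv:2010.00406.
- Hong, M., Wai, H.-T., Wang, Z., and Yang, Z. (2023). A two-timescale stochastic algorithm framework for bilevel optimization. *SIAM Journal on Optimization* 33.
- Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Mokkadem, A., and Pelletier, M. (2006). Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Annals of Applied Probability* 16.
- Nayfeh, A. H., and Mook, D. T. (1979). *Nonlinear Oscillations*. Wiley.
- Ochoa, D. E., Abdelgalil, M., and Poveda, J. I. (2025). On the instability of Nesterov's ODE under non-conservative vector fields. arXiv:2501.13244.
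- Paek, J. (2026). Bessel function analysis of Nesterov's ODE in N-player quadratic games. arXiv:2602.16982.
- Sarkar, D., and Aggarwal, V. (2026). Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488.
- Schlaginhaufen, A., and Kamgarpour, M. (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.
- Su, W., Boyd, S., and Candès, E. J. (2016). A differential equation for modeling Nesterov's accelerated gradient method. *JMLR* 17.
- Zeng, S., Li, C., Garcia, A., and Hong, M. (2022). Maximum-likelihood inverse reinforcement learning with finite-time guarantees. *NeurIPS*.
- Zhang, R., Zeng, S., Li, C., Garcia, A., and Hong, M. (2025). Understanding inverse reinforcement learning under overparameterization: non-asymptotic analysis and global optimality. arXiv:2503.17865.
- Ziebart, B. D., Maas, A., Bagnell, J. A., and Dey, A. K. (2008). Maximum entropy inverse reinforcement learning. *AAAI*.

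---

# Supplement

## A The Infinite-Width Limit

**Proof of Lemma 1.** The initial outputs converge by the central limit theorem. Their covariance is twice the second-moment matrix of independent nonconstant variables, so it is nonsingular.

Each network is $\sqrt2$-Lipschitz in its weights, so all residuals are $O_P(1)$ for fixed $K$. Each gradient step moves each neuron by $O_P(m^{-1/2})$. Projection and averaging only shrink or average these displacements. Hence only an $o_P(1)$ fraction of neurons changes its activation on any input, and every network gradient stays within $o_P(1)$ of its initial value.

The Gram matrix of the initial gradients tends to the identity. Up to $o_P(1)$, each weight displacement is therefore a combination of orthonormal vectors, whose coefficients are the changes in the outputs. Gradient steps, projection and averaging become steps 2–4 of Algorithm 1. The sampling laws are continuous in the policy, so induction on $k$ proves the claim.

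For inputs in shrinking caps, again only an $o_P(1)$ fraction of activations differs from that at the center. The initial outputs are uniformly within $o_P(1)$ of their values at the centers, by the uniform central limit theorem for Lipschitz parametric classes. The same induction applies. ∎

## B Auxiliary Lemmas

Sections B–E concern the five-state MDPs, conditioned on $\mathcal I_\epsilon$ for some $\epsilon\le\epsilon_0$, with $\alpha\le\eta\le1$. Constants $c,C>0$ are independent of $K$, $\epsilon$ and the instance. Until $\epsilon_0$ is fixed in Section E.2, they are also independent of $\epsilon_0$. We write $\mathbb E_k$ for expectation given the first $k$ iterates. Bounds $O_P$ and $o_P$ are uniform over the stated range of $k$.

The density of $(r_1,Q_1)$ is bounded above and below on $\mathcal I_1$. Hence
$$\mathbb P(\mathcal I_\epsilon)\asymp\epsilon^{10},\qquad \mathbb P\big(|r_1(1,1)-r_1(1,-1)|\ge c\epsilon\mid\mathcal I_\epsilon\big)\ge c.\tag{1}$$

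Put
$$\varrho=\alpha/\eta,\qquad\tau_k=\sqrt{\alpha k},\qquad\omega_k=\sqrt{\alpha/k},\qquad k_0=\lceil1/\alpha\rceil,\qquad\ell=\log\cosh .$$
Let $x_k,y_k,y_k^*$ be the logits of $\bar Q_k,Q_k,Q^*_{r_k}$, and let $e_k=Q_k-Q^*_{r_k}$. Define
$$v_s(s',a)=\frac a2\mathbf 1\{s'=s\}+\frac{g_s}2\big(\mathbf 1\{s'=s^+\}-\mathbf 1\{s'=s^-\}\big),$$
$$u_k(s)=\langle v_s,r_k\rangle,\qquad F_s(y)=g_s\big[\ell(y(s^+))-\ell(y(s^-))\big].$$
Terms with $g_s=0$ are omitted. The vectors $v_s$ are orthogonal, and $\|v_s\|^2=\frac12+g_s^2=\lambda_s^2/D_s$.

**Lemma 2** (Exact structure).

(i) If $\pi$ has logits $x$, then
$$d^\pi-d^E=\sum_sd^\pi(s)\tanh x(s)\,v_s .$$
Moreover $d^\pi(s)=D_s+O(g\|x\|)$, $d^\pi(s)\ge1/50$ and $\|v_s\|^2d^\pi(s)\le1/4$. The stationary state probabilities are at least $1/16$ and are Lipschitz in $x$.

(ii) If $Q$ has logits $y$, then
$$\langle v_s,\ r+\gamma PV_Q-Q\rangle=\langle v_s,r\rangle+F_s(y)-y(s).$$
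In particular, $y_k^*(s)=u_k(s)+F_s(y_k^*)$.

(iii) We have $\|\nabla\mathcal L(r_k)\|^2\asymp\sum_s\tanh^2y_k^*(s)$ and $\|\log\pi_{k+1}-\log\pi_{r_k}\|_\infty\asymp\|x_{k+1}-y_k^*\|$. The likelihood gap equals $\sum_sD_s\ell(y_k^*(s))$.

By (i),
$$u_{k+1}(s)-u_k(s)=-\alpha\|v_s\|^2d^{\pi_{k+1}}(s)\tanh x_{k+1}(s)+\alpha\xi_k(s),\tag{2}$$
where $\xi_k(s)$ is a bounded martingale difference. Also $\mathbb E_k\xi_k(1)^2\ge c$. Indeed, the first term of $\langle v_1,h_k^A\rangle$ takes two values at distance $1/2$, each with probability at least $c$, and the remaining terms total less than $1/100$.

The component $r_k^\perp$ of $r_k$ orthogonal to all the $v_s$ is a martingale with increments $O(\alpha)$. Therefore
$$\|r_k\|^2\le2\sum_su_k(s)^2+\|r_k^\perp\|^2,\qquad\max_{k\le K}\|r_k^\perp\|\le1+O_P(\alpha\sqrt K).\tag{3}$$

Define the amplitude $z_k(s)=|u_k(s)|+\tau_k|x_k(s)|$ and the threshold $\Theta=\epsilon/\epsilon_0\le1$. Let $N$ be the first $k$ at which either $\|r_k\|>4$, or $k\ge k_0$ and $\max_sz_k(s)>\Theta$.

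**Lemma 3** (Localization). For $k\le N$ we have $\|Q_k\|_\infty\le6$ and $\mu_k\ge c$. For $k<N$ the projection does not act, and $\|x_{k+1}-x_k\|+\|\mu_{k+1}-\mu_k\|\le C/k$.

The next lemma removes both the rotation and the critic's lag. Fix $s$ and suppress it from the notation. With entrywise division, set
$$S_k=\sum_{j<k}y_j+\frac1\eta\Big\langle\frac{v_s}{\mu_k},Q_k\Big\rangle,\qquad w(t)=(\alpha t)^{1/4}e^{-2i\lambda\sqrt{\alpha t}},\qquad Z_k=w(k)u_k-\dot w(k)S_k .$$

**Lemma 4** (Envelope equation). For $k_0\le k\le N$,
$$Z_k/w(k)=u_k-x_k/4+i\lambda\tau_kx_k+O(\varrho/\tau_k).\tag{4}$$
Thus $|Z_k|\asymp\sqrt{\tau_k}\,z_k$, up to an additive $O(\varrho/\sqrt{\tau_k})$. For $k_0\le k<N$,
$$Z_{k+1}-Z_k=-\dot w(k)F_s(y_k)+m_k+R_k,\qquad|R_k|\le C\delta_k|Z_k|+R_k'.\tag{5}$$
Here $m_k=\alpha w(k+1)\xi_k-\dot w(k)\zeta_k$ for a bounded martingale difference $\zeta_k$, and
$$\delta_k=\frac{\tau_k^{-1}+g\Theta+\varrho}k,\qquad R_k'=\frac{C\sqrt{\tau_k}}k\Big[\varrho\big(g_s+\|e_k\|+\tau_k^{-1}\big)+\alpha\Big].$$

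## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma 2

(i) The state occupancy solves
$$d^\pi=p_0+\gamma d^\pi\bar P+\sum_sg_sd^\pi(s)\tanh x(s)\,(\mathbf 1_{s^+}-\mathbf 1_{s^-}).$$
Rows $s^+$ and $s^-$ of $\bar P$ agree, so $d^\pi-D$ equals the last sum. Multiplying $d^\pi(s)$ by $\frac12(1+a\tanh x(s))$ gives the identity. The numerical bounds follow from $\sum_sn_s^2=39$ and $\gamma\le1/100$.

The stationary probabilities are $\mu(3)=\frac12$, then $\frac18\pm\frac12\kappa_3\tanh x(3)$ at $2,2'$, and $\frac18\pm\kappa_2\mu(2)\tanh x(2)$ at $1,1'$.

(ii) Write $Q(s,a)=Q^\circ(s)+ay(s)$, so that $V_Q=Q^\circ+\ell(y)+\log2$. The same equality of rows gives
$$\langle v_s,\gamma PV_Q\rangle=g_s\big(V_Q(s^+)-V_Q(s^-)\big).$$
Now subtract $\langle v_s,Q\rangle=y(s)+g_s(Q^\circ(s^+)-Q^\circ(s^-))$.

(iii) Use (i), the orthogonality of the $v_s$, and the formula $\log\pi(a\mid s)=ay(s)-\ell(y(s))-\log2$ for a policy with logits $y$. ∎

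### C.2 Proof of Lemma 3

If $\|Q_k\|_\infty\le6$ and $\|r_k\|\le4$, the TD target lies in $[-6,6]$. So does every coordinate of the unprojected update. Its distance from $Q_1$ is at most $7\sqrt{10}<B$, so the projection does not act. The other claims follow from Lemma 2(i) and $x_{k+1}-x_k=(y_{k+1}-x_k)/(k+1)$. ∎

### C.3 Proof of Lemma 4

The two coordinates at state $s$ contribute
$$\frac{2\,(y_k-Q_k^\circ(s)\tanh x_k)}{\mu_k(s)(1-\tanh^2x_k)}$$
to $\langle v_s/\mu_k,Q_k\rangle$. The other coordinates contribute $O(g_s)$. Since $\sum_{j<k}y_j=kx_k-y_k$,
$$S_k=kx_k+\eta^{-1}O(|x_k|+|y_k|+g_s).\tag{6}$$

For $k<N$, the mean of $Q_{k+1}-Q_k$ is $\eta\mu_k$ times the Bellman residual, entrywise. Lemmas 2(ii) and 3 give
$$S_{k+1}-S_k=u_k+F_s(y_k)+\zeta_k+O\big(1/(\eta k)\big).\tag{7}$$

For $k_0\le k<N$, every coordinate of $x_k$ has size at most $\Theta/\tau_k$. So (2) becomes
$$u_{k+1}-u_k=-\alpha\lambda^2x_k\big(1+O(\tau_k^{-2}+g\Theta/\tau_k)\big)+\alpha\xi_k+O(\alpha/k).\tag{8}$$

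Differentiation gives
$$\dot w=\Big(\frac1{4t}-i\lambda\sqrt{\alpha/t}\Big)w,\qquad\ddot w=-\Big(\frac{\alpha\lambda^2}t+\frac3{16t^2}\Big)w .$$
The first identity and (6) prove (4).

On $[k,k+1]$, the $n$th derivative of $w$ is $O(\sqrt{\tau_k}\,\omega_k^n)$ for $n\le3$. The quantities $u_k$, $S_{k+1}-S_k$ and $\omega_kS_k$ are bounded. Taylor's formula therefore gives
$$Z_{k+1}-Z_k=w(k+1)(u_{k+1}-u_k)-\dot w(k)(S_{k+1}-S_k-u_k)-\ddot w(k)S_k+O(\sqrt{\tau_k}\,\alpha/k).$$
Substitute (7) and (8). This yields the equation in (5), with
$$\frac{|R_k|}{C\sqrt{\tau_k}}\le\frac\alpha k|S_k-kx_k|+\frac{|S_k|}{k^2}+\alpha|x_k|\Big(\frac1{\tau_k^2}+\frac{g\Theta}{\tau_k}\Big)+\frac{\omega_k}{\eta k}+\frac\alpha k .$$
Now use (6), $|x_k|\le z_k/\tau_k$ and $|y_k|\le z_k+Cg_s+\|e_k\|$. The right side is at most a constant times
$$\delta_kz_k+\frac1k\big[\varrho(g_s+\|e_k\|+\tau_k^{-1})+\alpha\big].$$
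Bounding $z_k$ by means of (4) finishes the proof. ∎

## D Lower-level Analysis

**Lemma 5.** For every $k\ge1$,
$$\mathbb E\big[\|e_k\|^2\mathbf 1\{k\le N\}\big]\le C\big(\gamma^2\eta+\alpha+\varrho/\tau_k^2\big).$$
For the coordinates at states $1$ and $1'$, the term $\gamma^2\eta$ improves to $\gamma^4\eta$.

*Proof.* Let $k<N$. Fix $(s,a)$, and let $I$ indicate that this pair is sampled. The error $\tilde e=Q_{k+1}(s,a)-Q^*_{r_k}(s,a)$ satisfies
$$\tilde e=(1-\eta I)e_k(s,a)+\eta I\gamma(b+n),$$
where $b=P(V_{Q_k}-V_{Q^*_{r_k}})(s,a)$ and $n=V_{Q_k}(s')-PV_{Q_k}(s,a)$. We have $|b|\le\|e_k\|$. Given $I=1$, the variable $n$ is bounded and centered, and it vanishes if $s\in\{1,1'\}$. By convexity,
$$\mathbb E_k\tilde e^2\le(1-\eta\mu_k(s,a))e_k(s,a)^2+\eta\gamma^2\|e_k\|^2+C\eta^2\gamma^2\mathbf 1\{s\ne1,1'\}.$$

The map $r\mapsto Q_r^*$ has bounded first and second derivatives, by implicit differentiation of the Bellman equation. Given $Q_{k+1}$, the increment $Q^*_{r_{k+1}}-Q^*_{r_k}$ is therefore $O(\alpha)$. By Lemma 2(i), its mean is $O(\alpha\|x_{k+1}\|+\alpha^2)$. Young's inequality gives
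$$\begin{aligned}\mathbb E_ke_{k+1}(s,a)^2\le{}&(1-c\eta)e_k(s,a)^2+2\eta\gamma^2\|e_k\|^2\\&+C\eta\big(\gamma^2\eta\,\mathbf 1\{s\ne1,1'\}+\alpha+\varrho^2\mathbb E_k\|x_{k+1}\|^2\big).\end{aligned}\tag{9}$$

Before $N$,
$$\varrho^2\|x_{k+1}\|^2\le\frac{C\varrho^2}{1+\alpha k}\le\frac C{1+\eta k}.$$
Sum (9) over the ten coordinates, take $\gamma_0$ small, and iterate. The first claim follows from
$$\eta\sum_{j\le k}\frac{(1-c\eta)^{k-j}}{1+\eta j}\le\frac C{1+\eta k}\le\frac{C\varrho}{\tau_k^2}.$$
Substituting the first claim into (9) at states $1,1'$ and iterating again gives the second. ∎

## E Growth of the Reward Parameters

The instance and $\epsilon$ may now depend on $K$. Define the amplitude scales
$$A_1=A_{1'}=A_{2'}=\Big(\frac{\epsilon^2}{\tau_K}+\alpha^2K\Big)^{1/2},\qquad A_s=A_1+g_s\tau_KA_{s^+}^2\quad(s=2,3).$$
Note that $\tau_KA_s^2\ge\epsilon^2$ and $A_s\ge g_s\epsilon^2$ for every $s$.

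**Proposition 2.** Suppose Assumption 1 holds, $\tau_K\to\infty$, and:

- **(H1)** $\max_sA_s+\sqrt\eta+\sqrt\varrho=o(\epsilon)$ and $g\epsilon\log\tau_K\to0$.
- **(H2)** $\gamma^4\eta=o(A_1^2)$ if $g_2>0$, and $\gamma^2\eta=o(A_2^2)$ if $g_3>0$.

Then the following hold conditionally on $\mathcal I_\epsilon$.

(a) $\mathbb P(N\le K)\to0$, and for $k_0\le k\le K$,
$$z_k(s)\le\big(C\epsilon+o_P(\epsilon)\big)\tau_k^{-1/2}+O_P(A_s).\tag{10}$$

(b) Let $s_*\in\{1,2,3\}$, and suppose $A_1=o(A_s)$ for every $s\in\{2,3\}$ with $s\le s_*$. Then the averaged squared gradient has expectation $\Omega(A_{s_*}^2)$, and the averaged tracking error has expectation $\Omega(A_{s_*})$.

The proof occupies the rest of this section.

### E.1 The first $k_0$ iterations

Consider times up to $k_0\wedge N$. Let $\bar e_k=k^{-1}\sum_{j\le k}\|e_j\|\mathbf 1\{j\le N\}$. Lemma 5 gives $\mathbb E\bar e_k\le C(\sqrt\eta+(\eta k)^{-1/2})$. By (H1), both $\bar e_{k_0}$ and $\alpha\sum_{k\le k_0}\bar e_k$ are $o_P(\epsilon)$. So is the accumulated noise in (2), which is $O_P(\sqrt\alpha)$.

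We have $|x_k(s)|\le\max_j|y_j^*(s)|+\bar e_k$. Equation (2) and Lemma 2(i) then give
$$\max_k|u_k(s)-u_1(s)|\le\tfrac14\max_k|y_k^*(s)|+o_P(\epsilon).$$
By Lemma 2(ii), $\|y_k^*\|_\infty\le2\|u_k\|_\infty$ and $y_k^*(1)=u_k(1)$. Hence $\|u_k\|_\infty\le2\epsilon+o_P(\epsilon)$. By (3), $\mathbb P(N<k_0)\to0$. We conclude that
$$z_{k_0}(s)\le C\epsilon+o_P(\epsilon),\qquad|u_{k_0}(1)|\ge\tfrac23|u_1(1)|-o_P(\epsilon).\tag{11}$$

### E.2 Proof of (a)

Let $k_0\le k\le K\wedge N$. We bound the terms of (5), summed over $k_0\le j<k$.

*Martingale.* We have $|m_j|\le C\alpha\sqrt{\tau_j}$, because $\omega_j=\alpha/\tau_j$. Apply Doob's inequality to $\sum_jm_j/\sqrt{\tau_j}$ and sum by parts. This gives
$$\Big|\sum_jm_j\Big|=O_P(\alpha\sqrt K)\sqrt{\tau_k}.\tag{12}$$

*Remainder.* By Lemma 5, we may write $\|e_j\|\mathbf 1\{j\le N\}=G_j(\sqrt\eta+\tau_j^{-1})$ with $\mathbb EG_j\le C$. Use
$$\sum_j\frac{\sqrt{\tau_j}}j\le C\sqrt{\tau_k},\qquad\sum_j\frac1{j\sqrt{\tau_j}}\le C,\qquad\sum_j\frac1j\le C\log\tau_K .$$
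We obtain
$$\sum_jR_j'=O_P(\varrho)+O_P\big(\varrho g_s+\alpha+\varrho\sqrt\eta\log\tau_K\big)\sqrt{\tau_k}=o_P(\epsilon)+o_P(A_s)\sqrt{\tau_k}.\tag{13}$$
The last step uses $\varrho=o(\epsilon^2)$ and $\varrho\sqrt\eta\log\tau_K\le\sqrt\alpha\log\tau_K=o(\alpha\sqrt K)$.

*Forcing.* We prove (10) up to time $N$ in the order $1,1',2',2,3$. The first three states have no forcing.

Let $g_s>0$ and $s'\in\{s^+,s^-\}$. The cases already proved, together with $|y^*_j(2)|\le|u_j(2)|+|u_j(1)|+|u_j(1')|$, give
$$|y_j^*(s')|=O_P\big(\epsilon\tau_j^{-1/2}+A_{s^+}\big).$$
Lemma 5 and (H2) give
$$\mathbb E\big[e_j(s',a)^2\mathbf 1\{j\le N\}\big]\le o(A_{s^+}^2)+C\varrho/\tau_j^2.\tag{14}$$
Now $|\dot w(j)|\le C\omega_j\sqrt{\tau_j}$ and $\ell(y)\le y^2$. Since $\omega_j\asymp\tau_{j+1}-\tau_j$, comparison with integrals in $\tau$ yields
$$\sum_j|\dot w(j)F_s(y_j)|=O_P\big(g_s(\epsilon^2+\tau_KA_{s^+}^2)\big)\sqrt{\tau_k}=O_P(A_s)\sqrt{\tau_k}.$$

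*Conclusion.* Assumption 1 and (H1) give $\sum_{j=k_0}^K\delta_j\le C+o(1)$. The bounds above are nondecreasing in $k$. Gronwall's inequality and (11) therefore give
$$|Z_k|\le C\epsilon+o_P(\epsilon)+O_P(A_s)\sqrt{\tau_k}.$$
By (4), this is (10) up to time $N$.

The constant $C$ in (10) does not depend on $\epsilon_0$. Fix $\epsilon_0\le\min\{1,1/(2C)\}$. Then $z_k(s)\le(\frac12+o_P(1))\Theta$ up to and including time $K\wedge N$. Together with (3), this shows $\mathbb P(N\le K)\to0$. ∎

### E.3 Proof of (b)

From now on $K/2\le k\le K$ and $t=k/K$. By (a), the event $\{N\le K\}$ does not affect limits in distribution. Define
$$\beta_s(t)=\frac{Z_k(s)}{A_s\sqrt{\tau_K}},\qquad\phi_k(s)=2\lambda_s\tau_k,$$
and interpolate $\beta_s$ linearly.

By (10), $x_k(s)$ and $x_{k+1}(s)$ are $o_P(A_s)$. Also $y_k^*(s)-u_k(s)=O_P(g_sA_{s^+}^2)=O_P(A_s/\tau_K)$. So (4) gives
$$y_k^*(s)=A_s\Big[t^{-1/4}\operatorname{Re}\big(\beta_s(t)e^{i\phi_k(s)}\big)+o_P(1)\Big].\tag{15}$$

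*Tightness.* We have $\sup_t|\beta_s(t)|=O_P(1)$. On this time window $\sum_k\delta_k\to0$, so by (13) the remainders contribute $o_P(1)$ to $\beta_s$. By (14) and (15), the forcing contributes an $O_P(1)$-Lipschitz function, up to $o_P(1)$. The martingale part has increments $O(K^{-1/2})$, so it is tight by Burkholder's inequality and Kolmogorov's criterion.

Thus every subsequence has a further subsequence along which $(\beta_s)_s$ converges in distribution in $C[1/2,1]$. Call the limit $(\hat\beta_s)_s$.

*The limit equation.* For an integer $n\ne0$ and a continuous function $f$,
$$\max_k\Big|\frac1K\sum_{K/2\le j\le k}f(j/K)\,e^{2in\Lambda\tau_j}\Big|\to0,\tag{16}$$
uniformly over compact sets of $f$. Indeed, the phase increments tend to zero, so the sums approximate integrals of $f(t)e^{2in\Lambda\tau_K\sqrt t}$. The Riemann–Lebesgue lemma applies because $\Lambda\tau_K\to\infty$.

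Let $s\in\{2,3\}$ with $A_1=o(A_s)$. Then $A_s\sim g_s\tau_KA_{s^+}^2$, and the martingale part of $\beta_s$ vanishes by (12). Moreover
$$-\dot w(k)=(i\lambda_s+o(1))\,K^{-1}\tau_K^{3/2}\,t^{-1/4}e^{-i\phi_k(s)}.$$
Use $|\ell(y+e)-\ell(y)|\le|y||e|+e^2$ and (14) to replace $y_k$ by $y_k^*$ in the forcing. Then use $\ell(y)=y^2/2+O(y^4)$ and (15). Up to an accumulated error $o_P(1)$, the increments of $\beta_s$ are
$$\frac{i\lambda_s}{2K}\,t^{-3/4}e^{-i\phi_k(s)}\Big[\big(\operatorname{Re}\beta_{s^+}e^{i\phi_k(s^+)}\big)^2-\frac{A_{s^-}^2}{A_{s^+}^2}\big(\operatorname{Re}\beta_{s^-}e^{i\phi_k(s^-)}\big)^2\Big].$$

Here $A_{s^-}\le A_{s^+}$. Expand the squares by
$$(\operatorname{Re}\beta e^{i\phi})^2=\tfrac14\beta^2e^{2i\phi}+\tfrac12|\beta|^2+\tfrac14\bar\beta^2e^{-2i\phi}.$$
By construction $n_s=2n_{s^+}$ and $n_s\ne2n_{s^-}$. So (16) removes every term except one, and
$$\hat\beta_s(t)-\hat\beta_s(1/2)=\frac{i\lambda_s}8\int_{1/2}^tq^{-3/4}\,\hat\beta_{s^+}(q)^2\,dq.\tag{17}$$

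*The oscillation at state 1 does not vanish.* We claim that $\hat\beta_1\not\equiv0$ with positive probability. After passing to a subsequence, there are two cases.

Suppose first that $\alpha^2K\tau_K/\epsilon^2$ is bounded away from zero, so $A_1\asymp\alpha\sqrt K$. The $\zeta$-part of $m_k$ is $O(\alpha/\sqrt{\tau_K})$ and contributes $o_P(1)$. Hence
$$\beta_1(1)-\beta_1(1/2)=\sum_{K/2\le k<K}\frac{\alpha\,w(k+1)\,\xi_k(1)}{A_1\sqrt{\tau_K}}+o_P(1).$$
This sum has second moment bounded below and fourth moment bounded above. The Paley–Zygmund inequality proves the claim.

Suppose instead that $\alpha^2K\tau_K=o(\epsilon^2)$, so $A_1\sqrt{\tau_K}\sim\epsilon$. Work at state $1$ on the whole range $k_0\le k\le K$, and let $U_k=\sum_{k_0\le j<k}m_j$. By (12) and (13), $\max_k|U_k|$ and $\sum_kR_k'$ are $o_P(\epsilon)$. By (5),
$$|Z_{k+1}-U_{k+1}|\ge(1-C\delta_k)|Z_k-U_k|-C\delta_k|U_k|-R_k'.$$
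We have $\max_k\delta_k\to0$ and $\sum_k\delta_k=O(1)$. Iterating and using (4) and (11) gives $|Z_K|\ge c|u_1(1)|-o_P(\epsilon)$. The claim follows from (1).

*Conclusion.* Suppose one of the bounds in (b) fails along a subsequence. We have $y_k^*(s_*)=O_P(A_{s_*})$ and $x_{k+1}(s_*)=o_P(A_{s_*})$. In either case, Lemma 2(iii) implies
$$\frac1{KA_{s_*}^2}\sum_{K/2\le k\le K}y_k^*(s_*)^2\to0\quad\text{in probability}.$$
By (15) and (16), along a further subsequence this sum converges in distribution to $\frac12\int_{1/2}^1t^{-1/2}|\hat\beta_{s_*}|^2\,dt$. Hence $\hat\beta_{s_*}\equiv0$ almost surely. Applying (17) at most twice gives $\hat\beta_1\equiv0$ almost surely, a contradiction. ∎

## F Large Reward Stepsizes

**Lemma 6.** Suppose $\alpha\to0$ and $\liminf\alpha^2K>0$. Suppose also that either Assumption 1 holds, or $\alpha^3K\ge1$ and $\eta\le1$. Then $\liminf\mathsf G_K>0$ on every one-state MDP in $\mathfrak M$.

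*Proof.* Here $u_k=y_k^*$ is the logit of $r_k$, and the mean of the two reward values is conserved. With $\lambda^2=1/(2(1-\gamma))$,
$$u_{k+1}-u_k=-\alpha\lambda^2\tanh x_{k+1}+\alpha\xi_k .$$
Projection keeps $Q_k$ bounded. Hence $\mu_k\ge c$, $|x_{k+1}-x_k|\le C/k$ and $\mathbb E_k\xi_k^2\ge c$.

Restrict to $K/2\le k\le K$. Call a process $X_k$ *negligible* if $\frac1K\sum_k\mathbb E\min\{1,|X_k|\}\to0$. Suppose $\mathsf G_K\to0$ along a subsequence. Then $u_k$ is negligible.

*Step 1: the drift is negligible.* Let $\varpi=\max\{\sqrt{\alpha/K},\alpha^2\}$ and $p_k=\alpha\lambda^2\tanh(x_k)/\varpi$. Then
$$|p_{k+1}-p_k|\le C\varpi,\qquad\mathbb E_k(u_{k+1}-u_k)=-\varpi p_k+O(\varpi^2).$$
Take a smooth compactly supported $\varphi$ with $\varphi(u)=u$ on $[-1,1]$, and set $J_k=\varphi(u_k)p_k/(1+p_k^2)$. Taylor's formula and $\alpha^2\le\varpi$ give
$$\mathbb E_k(J_{k+1}-J_k)=-\varpi\Big[\frac{p_k^2}{1+p_k^2}+O(\min\{1,|u_k|\})+o(1)\Big].$$
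Since $J_k$ is bounded and $\varpi K\to\infty$, summing shows that $p_k$ is negligible.

*Step 2: noise adds energy.* We construct a negligible process $H_k\ge0$ with two properties. First,
$$|\sqrt{H_{k+1}}-\sqrt{H_k}|\le C\alpha(1+\sqrt{H_k}).$$
Second, outside an event of probability at most $K^{-2}$,
$$\mathbb E_k(H_{k+1}-H_k)\ge\alpha^2\big(c-C\sqrt{H_k}-o(1)\big)\quad\text{when }H_k\le3.\tag{18}$$

If $\alpha^3K\ge1$, then $\varpi=\alpha^2$. The estimates of Step 1 show that $H_k=u_k^2+p_k^2$ works.

Otherwise Assumption 1 holds, and we take $H_k=u_k^2+\lambda^2\omega_k^2S_k^2$, with $S_k$ defined as before. By (6), $\omega_kS_k=\tau_kx_k+O(\varrho/\tau_k)$, so $H_k$ is negligible. The increment bound follows from $\|Q_{k+1}-Q_k\|\le C\eta(1+|u_k|)$.

If $H_k\le3$ and the projection cannot act at step $k$, the computations behind (6)–(8) give
$$\mathbb E_k(u_{k+1}-u_k)=-\lambda^2\omega_k^2S_k+o(1/K),\qquad\mathbb E_k(S_{k+1}-S_k)=u_k+O\big(1/(\eta K)\big).$$
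The cross terms in the increment of $H_k$ cancel. The change in $\omega_k^2$ costs $O(H_k/K)+o(1/K)$, and the noise contributes at least $c\alpha^2$. Since $1/K=O(\alpha^2)$, this proves (18).

It remains to exclude the projection. Take $\gamma_0\le1/(B+2)$. While $|u_j|\le3$, the TD target lies in $[-5,5]$, and the box $[-5,5]^2$ lies in the projection ball. The squared distance from $Q_j$ to this box therefore never increases. It shrinks by a factor $1-\eta/2$ when the farther coordinate is sampled, which happens with probability at least $c$.

After $n=\lceil C\eta^{-1}\log K\rceil$ such steps, the distance exceeds $1$ with probability at most $K^{-2}$. When it is at most $1$, the next projection cannot act. Since $n\alpha\to0$, the event $|u_k|\le2$ implies $|u_{k-n}|\le5/2$, which in turn forces $|u_j|\le3$ on $[k-n,k]$. Conditioning at time $k-n$ completes Step 2.

*Step 3: contradiction.* Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Step 2 gives
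$$\mathbb E\chi(H_{k+1})-\mathbb E\chi(H_k)\ge\alpha^2\big(c-C\,\mathbb E\min\{1,\sqrt{H_k}\}-o(1)\big).$$
Since $H_k$ is negligible, there is $k_1\in[3K/4,K]$ with $\mathbb E\chi(H_{k_1})\to0$. Summing from $K/2$ to $k_1$ gives $o(1)\ge\alpha^2K(c/4-o(1))$, a contradiction. ∎

## G Proofs of the Main Results

### G.1 Theorem 1

The last assertion is contained in Lemma 6. For the others, suppose the relevant supremum $\Gamma_K$ tends to zero along a subsequence. After passing to a further subsequence, one of three cases holds.

*Case 1: $\alpha K$ is bounded.* On any five-state instance, $|y_k^*(1)-u_1(1)|\le C\alpha k$. By (1), with probability at least $c$ we have $|y_k^*(1)|\ge c\epsilon_0$ during a fixed fraction of the iterations. Lemma 2(iii) gives a contradiction.

*Case 2: $\alpha^2K$ is bounded away from zero.* Lemma 6 gives a contradiction.

*Case 3: $\alpha K\to\infty$ and $\alpha^2K\to0$.* Take $\epsilon=\epsilon_0$, so that $A_1\to0$. For any $\vartheta\to0$ with $A_1=o(\vartheta)$, set
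$$g_2=g_3=g=\frac{\vartheta^{1/3}}{A_1^{4/3}\,\tau_K}=O(\tau_K^{-1/3}).$$
Then $A_2\sim\vartheta^{1/3}A_1^{2/3}$ and $A_3\sim\vartheta$. So (H1) holds, and $A_1=o(A_s)$ for $s=2,3$. We realize these couplings in one of two ways.

- In general, take $\kappa_2=\kappa_3=1/8$ and $\gamma=8g$. Since $g\le A_2/\epsilon_0^2$ and $\eta\to0$, we have $\gamma^2\eta=o(A_2^2)$ and $\gamma^4\eta=O(A_1^{8/3})=o(A_1^2)$.
- If $\eta=o(K^{-1/5})$, keep $\gamma$ fixed and take $\kappa_2=\kappa_3=g/\gamma$. Then $\eta=o(A_1^2)$, because
$$A_1^2\ge\epsilon_0^2\,(\tau_K^{-1})^{4/5}(\alpha^2K)^{1/5}=\epsilon_0^2K^{-1/5}.$$

In both cases (H2) holds, and the instance belongs to $\mathfrak M$ for large $K$. Proposition 2(b) with $s_*=3$ gives $\mathsf G_K=\Omega(\vartheta^2)$ and $\mathsf T_K=\Omega(\vartheta)$. Part (a) gives the assertion about $\pi_K$ in the Remark.

Now choose $\vartheta=\max\{\Gamma_K^{1/4},A_1^{1/2}\}$. Then $\Gamma_K\le\vartheta^4$ and $\Gamma_K=\Omega(\vartheta^2)$, which is impossible because $\vartheta\to0$. ∎

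### G.2 Theorem 2

Take $\epsilon=(\log K)^{-15/14}$. Since $\sigma>3/5$, the quantity $\alpha^2K\tau_K$ decays polynomially. Hence
$$A_1^2\sim\epsilon^2/\tau_K,\qquad A_2\sim g_2\epsilon^2,\qquad A_3=A_1 .$$
Condition (H1) holds because $\epsilon\log K\to0$. Condition (H2) holds because $\tau_K\asymp K^{(1-\sigma)/2}$ and $(1-\sigma)/2<1/5\le\nu$.

Proposition 2(b) with $s_*=2$ gives the lower bounds $\Omega(\epsilon^4)$ and $\Omega(\epsilon^2)$, conditionally on $\mathcal I_\epsilon$. By (1), $\mathbb P(\mathcal I_\epsilon\mid\mathcal I_{\epsilon_0})\ge c\epsilon^{10}$. Both criteria are therefore $\Omega(\epsilon^{14})=\Omega((\log K)^{-15})$. ∎

### G.3 Theorem 3

Take $\epsilon=\epsilon_0$ and $g=0$, so that every $A_s\asymp a_K$. The lower bounds are Proposition 2(b) with $s_*=1$.

The upper bounds follow by averaging (10) and using Lemma 2(iii). The first $k_0$ iterations contribute only $O_P(\tau_K^{-2})$. Finally,
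$$a_K\ge\big((\alpha K)^{-1/4}\big)^{4/5}\big(\alpha\sqrt K\big)^{1/5}=K^{-1/10},$$
and $a_K=2K^{-1/10}$ when $\alpha=K^{-3/5}$. ∎

### G.4 Proposition 1

Now $x_k=y_k$. Since $\mathsf G_K\le C$ always, we may assume that $\varrho$ is small. Let $N$ be the first time $\|r_k\|>4$. Before $N$, the critic is bounded as in Lemma 3, inequality (9) holds, and $\|y_{k+1}-y_k\|\le C\eta$.

Let $\mathcal E$ and $\mathcal Y$ be the expected sums of $\|e_k\|^2$ and $\|y_k\|^2$ over $k\le K$ with $k<N$. Summing (9) gives
$$\mathcal E\le C(1/\eta+\eta K+\varrho^2\mathcal Y).$$
By Lemma 2(ii), $u_k=y_k+O(g\|y_k\|+\|e_k\|)$. For small $\gamma_0$, Lemma 2(i) then gives
$$\begin{aligned}\mathbb E_k\|r_{k+1}\|^2-\|r_k\|^2&\le-2\alpha\sum_sd^{\pi_k}(s)u_k(s)\tanh y_k(s)+C\alpha\eta\\&\le\alpha\big(-c\|y_k\|^2+C\|e_k\|^2+C\eta\big).\end{aligned}$$
Since $\alpha\eta K\le\varrho$, these inequalities imply $\alpha\mathcal Y\le C$ and $\alpha\mathcal E\le C\varrho$.

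On $\{N\le K\}$, the quantity $\|r_k\|^2$ rises by at least $15$. This rise is at most the sum of a martingale with variance $C\alpha^2K\le C\varrho$ and a nonnegative variable with mean at most $C\varrho$. Hence $\mathbb P(N\le K)\le C\varrho$.

Finally, $\|\nabla\mathcal L(r_k)\|^2\le C\min\{1,\|y_k\|^2+\|e_k\|^2\}$, which gives $\mathsf G_K\le C(1/(\alpha K)+\varrho)$. ∎
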